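# The Worst-Case Threshold Complexity of Convex Interpolation for Versatile Safe Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Versatile safe reinforcement learning (RL) seeks one agent for every cost threshold while training at only a few. Unseen thresholds are commonly handled by interpolating the trained policies or their critics, but the number of training thresholds this requires has been unknown. We study it in finite episodic constrained MDPs with horizon $H$, $d$ constraints and returns in $[0,1]$. The trained policies are exactly optimal, and the interpolation weights are convex and independent of the state and step. For reward loss and constraint violation at most $\delta$, we show that $O_d((H/\sqrt\delta)^d)$ well-chosen thresholds suffice for both kinds of interpolation. For policy interpolation, the worst case is exactly $\Theta_d(\min\{H/\sqrt\delta,1/\delta\}^d)$. For a softmax actor on an interpolated critic, it is $\Theta(H/\sqrt\delta)$ when $d=1$, $H$ exceeds an absolute constant and $\delta\le H^{-2}$. Drawing one trained policy per episode needs only $\Theta_d(\delta^{-d/2})$ thresholds. The lower bounds hold even if the thresholds and weights are tuned with full knowledge of the environment.

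## 1 Introduction

Safe RL maximizes reward subject to a bound on expected cost [1]. That bound often changes after deployment. Yao et al. [2] therefore introduced *versatile* safe RL, in which an agent trains at $N$ behavior thresholds and must then serve all others. They call the dependence on $N$ the $\epsilon$-sample complexity.

Their algorithm, CCPO, fits a critic across thresholds and derives a policy from it. Assuming that the optimal critic is low-rank and polynomial in the threshold up to Gaussian noise, they bound the violation by a multiple of $N^{-\beta(p)}$, where $p$ is the degree. They also report that CCPO is at least twice as efficient in $N$ as a linear combination of single-threshold policies. We ask how far these two findings can be improved.

**(1) The rate.** Without assumptions on the critic, how fast can the error of an interpolated critic's policy decrease with $N$?

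**(2) The advantage over linear combination.** How large can the factor of two become when the baseline is tuned perfectly?

Both answers come from one effect. Two optimal policies for nearby thresholds can each discard an option that the other relies on. When they share control, the loss can grow quadratically with the number of steps. Our contributions, in the model of Section 3, are as follows.

**1. We give a guarantee with no structural assumption on the critic.** In every finite episodic problem, $O_d((H/\sqrt\delta)^d)$ suitably chosen thresholds suffice for convex interpolation of policies or critics.

**2. We determine the worst-case complexity of convex policy combination.** It is $\Theta_d(\min\{H/\sqrt\delta,1/\delta\}^d)$. This exceeds the complexity of episode-level mixing by a factor of order $\min\{H,\delta^{-1/2}\}^d$.

**3. We show that convex critic interpolation has the same obstruction.** For one constraint, large $H$ and small $\delta$, a softmax actor needs $\Omega(\min\{H/\sqrt\delta,1/\delta\})$ thresholds in the worst case. This holds with exact behavior critics and with any multiplier and temperature.

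## 2 Related Work

**Safe and multi-objective RL.** The closest work is [2], which builds on the variational update of [3]. Rounding to a grid gives approximate Pareto sets of size $O(\delta^{-d})$ [4]. If outcomes can be mixed linearly, classical polytope approximation gives the order $\delta^{-d/2}$ [5, 6]. Recent papers describe how to move between *neighboring* vertices of an exact Pareto front [7, 8]. We consider behavior policies that may be separated by many vertices, so that combining them step by step need not combine their outcomes linearly.

**Transfer learning in RL.** Generalized policy improvement takes a maximum of source critics and has a loss bound linear in the task distance [9, 10]. Averaging soft value functions is known to introduce an error [11, 12], and pretrained critics have been combined empirically to recover Pareto fronts [13]. We know of no earlier tight bound, with its horizon dependence, on the number of sources needed by either interpolation rule below.

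**Techniques.** Our cover adapts the idea of Macbeath regions [14], and we count its elements with Minty's change of variables [15]. The fixed-point step is the usual Gale–Nikaido–Debreu argument. The hard instances use the strategy-proofness of the median [16]. They are close in spirit to agenda manipulation [17] and time-inconsistent planning [18].

## 3 Problem Formulation

### 3.1 Safe RL with a constrained Markov decision process

A constrained MDP (CMDP) has finitely many states, finite state-dependent action sets, an initial distribution and a horizon $H$. The state includes the step number. Each step yields a reward and $d$ costs in $[0,1]$. All returns, including $Q$ functions, are divided by $H$. This episodic model matches the evaluation metrics of [2], whose theory is stated with discounting.

Write $V^\pi=(V_r^\pi,-V_{c_1}^\pi,\dots,-V_{c_d}^\pi)$, and define the vector $Q^\pi(s,a)$ likewise. The set $K$ of values of all policies is a polytope [1].

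A threshold $\epsilon\in\mathbb R^d$ is *feasible* if some policy has $V_c^\pi\le\epsilon$. Let $F(\epsilon)$ be the largest reward of such a policy. A policy is **$\delta$-accurate at $\epsilon$** if
$$V_r^\pi\ge F(\epsilon)-\delta\qquad\text{and}\qquad V_{c_j}^\pi\le\epsilon_j+\delta\quad\text{for all }j.$$

### 3.2 Versatile safe RL by interpolation

A *behavior policy* is a Markov policy that is optimal for some feasible threshold. Given behavior policies $\pi_1,\dots,\pi_N$ and a probability vector $w$, we consider three rules.

**(1) Policy interpolation.** Play $\pi_w(a|s)=\sum_iw_i\pi_i(a|s)$. This is the linear combination baseline of [2] with nonnegative weights, except that all $N$ policies may take part.

**(2) Critic interpolation.** For some $\beta\in\mathbb R_{\ge0}^{d+1}$, play
$$\pi_{w,\beta}(a|s)\propto\exp\big(\beta\cdot\hat Q(s,a)\big),\qquad \hat Q=\sum_iw_iQ^{\pi_i}.$$
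This is the factorization $\psi(s,a)^\top z(\epsilon)$ of [2], with the behavior critics as features and $z=w$. With a frozen critic, a uniform initial policy and exact M-steps, any number of CCPO updates produces a policy of this form.

**(3) Episode-level mixing.** Draw $i\sim w$ once and follow $\pi_i$ throughout.

Let $N_\pi$, $N_Q$ and $N_{\rm ep}$ be the least numbers of behavior policies with which the respective rules can be $\delta$-accurate at every feasible threshold. The behavior policies may depend on the CMDP, and $w,\beta$ may depend on both the CMDP and $\epsilon$. Throughout, $0<\delta\le1$, and the positive constants $c_d,C_d,\delta_d$ depend only on $d$.

## 4 Method

We first choose behavior thresholds adapted to the shape of $K$, and then bound the loss from each change of control. All proofs are in the Appendix.

### 4.1 Threshold selection

Let $\Delta$ be the probability simplex in $\mathbb R^{d+1}$. For $u\in\Delta$ and $x\in K$, define
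$$\operatorname{gap}_u(x)=\max_{x'\in K}u\cdot(x'-x),\qquad C(u)=\{x\in K:\operatorname{gap}_u(x)\le\delta\}.$$
Put $\eta=\delta/(4H)$. Call $u'$ *close to* $u$ if $|(u'-u)\cdot(x-x')|\le\eta$ for all $x,x'\in C(u)$.

**Lemma 1 (Small cover).** *There are $N\le C_d(H/\sqrt\delta)^d$ vectors $u_i\in\Delta$ with positive coordinates, and a probability vector $w(u)$ depending continuously on $u\in\Delta$, such that $u_i$ is close to $u$ whenever $w_i(u)>0$.*

Let $\pi_i$ maximize the $u_i$-weighted return from every state. It is a behavior policy, because it is optimal when the threshold equals its own cost vector.

### 4.2 Interpolation across thresholds

**Lemma 2 (One change of control).** *Let $u'$ be close to $u$, and let $x,y\in K$ satisfy $u'\cdot y\ge u'\cdot x$. If $\operatorname{gap}_u(x)+\eta<\delta$, then $\operatorname{gap}_u(y)\le\operatorname{gap}_u(x)+\eta$.*

Applying this lemma once per step gives the upper bound.

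**Theorem 1 (Bounded loss and violation).** *Every CMDP satisfies*
$$N_\pi\le C_d\min\{H/\sqrt\delta,\,1/\delta\}^d,\qquad N_Q\le C_d(H/\sqrt\delta)^d.$$

The bounds do not depend on the numbers of states and actions, and they need no strict feasibility.

### 4.3 Theoretical analysis

The following benchmark is essentially classical [5, 6]. We prove it for completeness.

**Proposition 1 (Episode-level benchmark).** *Every CMDP has $N_{\rm ep}\le C_d\delta^{-d/2}$. For every $H$ and $\delta\le\delta_d$, some CMDP has $N_{\rm ep},N_\pi\ge c_d\delta^{-d/2}$. The same lower bound holds for any learner that observes rewards only through the trajectories of $N$ behavior policies and, on every CMDP, is $\delta$-accurate at all feasible thresholds with probability at least $2/3$.*

## 5 Hard Instances

We answer two questions by construction: (1) Is the factor $H$ in Theorem 1 necessary for policies? (2) Does interpolating critics avoid it?

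### 5.1 Main results and analysis

**Theorem 2 (Policy interpolation).** *For all $d,H\ge1$ and $\delta\le\delta_d$, some CMDP has*
$$N_\pi\ge c_d\min\{H/\sqrt\delta,\,1/\delta\}^d.$$

**Theorem 3 (Critic interpolation).** *There are absolute constants $c,\delta_0,H_0>0$ such that, for all $H\ge H_0$ and $\delta\le\delta_0$, some CMDP with one constraint has*
$$N_Q\ge c\min\{H/\sqrt\delta,\,1/\delta\}.$$

| Rule | Worst-case number of thresholds | Range |
|---|---|---|
| Episode-level mixing | $\Theta_d(\delta^{-d/2})$ | all $d,H$ |
| Policy interpolation | $\Theta_d(\min\{H/\sqrt\delta,1/\delta\}^d)$ | all $d,H$ |
| Critic interpolation | $\Theta(H/\sqrt\delta)$ | $d=1$, large $H$, $\delta\le H^{-2}$ |

Both instances discretize a parabolic trade-off with spacing $1/n$ and maintain a menu of final outcomes.

In Theorem 2, the menu contains "home" outcomes and more distant "away" outcomes. When a policy that prefers home acts, the nearest away outcome disappears. When a policy that prefers away acts, the home reward falls. Each policy loses nothing on its own, but $k$ exchanges cost about $(k/n)^2$. An initial vote places home at a sample median of the policies in use, which prevents the agent from escaping through very unequal weights.

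In Theorem 3, the actor's first choices reveal where the median of its weights lies. The environment then offers a sequence of small losses, each of which the interpolated critic prefers to the alternatives.

### 5.2 Evaluation of $\epsilon$-sampling efficiency

**Remark 1 ($\epsilon$-sample complexity).** Let $d=1$, and measure error by the larger of reward loss and violation. For large $N$, the worst-case error of optimally tuned policy interpolation is
$$\Theta\big(\min\{1/N,\ H^2/N^2\}\big).$$
Rounding to a trained threshold already achieves $O(1/N)$. Interpolation therefore improves the worst-case order only when $N$ grows beyond $H^2$.

For critic interpolation, a guarantee $B(H)/N^{\alpha}$ valid for all CMDPs must have $\alpha\le2$. At $\alpha=2$, the optimal $B(H)$ is $\Theta(H^2)$. This does not contradict [2], whose bound is conditional on its critic model.

On the instance of Theorem 2, episode-level mixing uses fewer thresholds than policy interpolation by a factor $\Omega_d(\min\{H,\delta^{-1/2}\}^d)$. By Proposition 1, no learner restricted to behavior data improves the worst-case count by a larger order.

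## 6 Conclusion

We determined the worst-case threshold complexity of convex policy interpolation, and that of convex critic interpolation for one constraint, long horizons and high accuracy. In both cases the horizon enters because optimal policies discard each other's options.

The results have several limitations. The lower bounds do not cover signed weights, which least-squares polynomial fits can produce, or critics retrained at the new threshold. The hard instances are large and use very small payments to break ties. The complexity of critic interpolation remains open for $d\ge2$ and for $\delta\gg H^{-2}$.

## Appendix A: Upper bounds

### A.1 Proof of Lemma 1

Parametrize $\Delta$ by $u(p)=(1-\sum_jp_j,\,p)$, where $p\in P=\{p\ge0:\sum_jp_j\le1\}\subset\mathbb R^d$. For all $p,y\in\mathbb R^d$, set
$$g(p)=\max_{x\in K}u(p)\cdot x+\tfrac12|p|^2,\qquad \varphi_p(y)=g(p)+g^*(y)-p\cdot y,\qquad G_p=\{\varphi_p\le\delta\},$$
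where $g^*$ is the convex conjugate.

The function $\varphi_p$ is convex and nonnegative, and it vanishes at any subgradient $y_0\in\partial g(p)$. Strong convexity of $g$ gives $\varphi_p(y)\le|y-y_0|^2/2$, so $G_p$ contains a ball of radius $\sqrt{2\delta}$. For $y\in G_p$ and a unit vector $e$, we have $y\cdot e\le g(p+e)-g(p)+\delta$. Hence $G_p$ is bounded, with $|y|\le C_d$ when $|p|\le2$. It follows that
$$\|v\|_p=\delta^{-1}\max_{y,y'\in G_p}v\cdot(y-y')$$
is a norm satisfying $\|v\|_p\ge|v|$.

For $x\in C(u(p))$, put $y=(x_j-x_0)_{j=1}^d+p$. Then $g(p')\ge g(p)-\delta+y\cdot(p'-p)$ for all $p'$, so $y\in G_p$. Therefore
$$\|p'-p\|_p\le1/(4H)\quad\Longrightarrow\quad u(p')\text{ is close to }u(p).\tag{1}$$

**Nearby norms agree within a factor of two.** Suppose $v=p'-p$ has $\|v\|_p\le1/2$. Contracting $y$ toward $y_0$ until it lies in $G_p$ shows that $|v\cdot(y-y_0)|\le\frac12\max\{\delta,\varphi_p(y)\}$ for all $y$. Also,
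$$\varphi_{p'}(y)=\varphi_p(y)-v\cdot(y-y_0)+\varphi_{p'}(y_0).$$
Evaluating at a zero of $\varphi_{p'}$ gives $0\le\varphi_{p'}(y_0)\le\delta/2$. Hence $\varphi_{p'}\le2\delta$ on $G_p$, and $\varphi_p\le2\delta$ on $G_{p'}$. By convexity, each of these two sets lies in a translate of twice the other. This proves the claim.

**Packing.** Let $\rho=1/(48H)$. Take interior points $p_1,\dots,p_N$ of $P$ whose balls $B_i=\{p:\|p-p_i\|_{p_i}\le\rho\}$ are disjoint. These balls lie in $\{|p|\le2\}$.

By John's theorem, there is a centered ellipsoid $E$ such that $G_p$ contains a translate of $E$ and lies in a translate of $dE$. The unit ball of $\|\cdot\|_p$ thus contains $\frac{\delta}{2d}E^\circ$, where $E^\circ$ is the polar. Its volume is at least $c_d\delta^d/\operatorname{vol}G_p$. Comparing norms gives
$$\operatorname{vol}B_i\ge c_d(\delta/H)^d/\operatorname{vol}G_p\qquad\text{for all }p\in B_i.$$
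Consequently,
$$N=\sum_i\int_{B_i}\frac{dp}{\operatorname{vol}B_i}\le C_d(H/\delta)^d\operatorname{vol}\{(p,y):|p|\le2,\ \varphi_p(y)\le\delta\}.$$
Substitute $m=p+y$, which satisfies $|m|\le C_d$. For fixed $m$, the function
$$p\mapsto\varphi_p(m-p)=g(p)+g^*(m-p)-p\cdot m+|p|^2$$
is nonnegative and 2-strongly convex. Its $\delta$-sublevel set lies in a ball of radius $\sqrt\delta$. The volume above is therefore at most $C_d\delta^{d/2}$, and $N\le C_d(H/\sqrt\delta)^d$.

**Covering.** Take a maximal packing. For any interior point $p$, the $\|\cdot\|_p$-ball of radius $\rho$ about $p$ meets some $B_i$. Comparing norms through a common point gives $\|p-p_i\|_{p_i}\le5\rho$. By closure, every $p\in P$ has such an $i$.

Define $w_i(u(p))\propto\max\{0,6\rho-\|p-p_i\|_{p_i}\}$. These weights are continuous. A positive weight implies $\|p-p_i\|_p\le12\rho=1/(4H)$, so (1) applies. ∎

### A.2 Proof of Lemma 2

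If the conclusion fails, some $y'$ on the segment $[x,y]$ has $\operatorname{gap}_u(x)+\eta<\operatorname{gap}_u(y')\le\delta$. Then $x,y'\in C(u)$ and $u'\cdot y'\ge u'\cdot x$. This gives the contradiction
$$\eta<u\cdot(x-y')\le(u-u')\cdot(x-y')\le\eta.\qquad∎$$

### A.3 Proof of Theorem 1

Use the behavior policies of Section 4.1. Fix $u\in\Delta$, put $w=w(u)$, and consider only indices with $w_i>0$. Let $x_0\in K$ have $\operatorname{gap}_u(x_0)=0$.

**Policies.** Fix indices $i_1,\dots,i_H$. Let $x_t$ be the value of using $\pi_{i_1},\dots,\pi_{i_t}$ in the first $t$ steps and $\pi_{i_t}$ afterwards. Since $\pi_{i_t}$ is optimal from every state, $u_{i_t}\cdot x_t\ge u_{i_t}\cdot x_{t-1}$. Lemma 2 gives $\operatorname{gap}_u(x_t)\le t\eta$ by induction. Averaging over independent draws $i_t\sim w$ gives $\operatorname{gap}_u(V^{\pi_w})\le\delta$.

**Critics.** Let $A\ge2$ bound the number of actions, and take $\beta=(\log A/\eta)u$. At each state, the policy $\hat\pi=\pi_{w,\beta}$ has expected $u\cdot\hat Q$ within $\eta$ of the maximum.

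Let $y_t$ be the value of following $\hat\pi$ for $t$ steps and then a single $\pi_i$ drawn from $w$. Lemma 2 gives $\operatorname{gap}_u(y_0)\le\eta$. Let $x_{t,i}$ be the value of following $\hat\pi$ before step $t$, $\pi_w$ at step $t$, and $\pi_i$ afterwards. Then
$$u_i\cdot x_{t,i}\ge u_i\cdot y_{t-1},\qquad u\cdot y_t\ge\sum_iw_i\,u\cdot x_{t,i}-\eta.$$
The first inequality holds because the two processes have the same law through step $t$ and $\pi_i$ is an optimal continuation. The second is the near-optimality of $\hat\pi$ at step $t$. By Lemma 2 and induction, $\operatorname{gap}_u(y_t)\le(2t+1)\eta$. Hence $y_H=V^{\hat\pi}$ has gap at most $\delta$.

**Meeting a threshold.** For each rule we now have a continuous map $u\mapsto V(u)$ with $\operatorname{gap}_u(V(u))\le\delta$. Let $x^*$ be the value of an optimal policy at $\epsilon$, and put $z(u)=V(u)-x^*+\delta\mathbf 1$. Then $u\cdot z(u)\ge0$ for all $u\in\Delta$.

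By Brouwer's theorem, $u\mapsto\operatorname{Proj}_\Delta(u-z(u))$ has a fixed point. At that point, $(u'-u)\cdot z(u)\ge0$ for all $u'\in\Delta$. Taking $u'$ to be each vertex gives $z(u)\ge0$, which implies $\delta$-accuracy.

Finally, take one behavior policy for each feasible point of $\{0,\delta,\dots,\lceil1/\delta\rceil\delta\}^d$. Capping $\epsilon$ at 1 and rounding it up gives $N_\pi\le C_d\delta^{-d}$. ∎

## Appendix B: Common setting for the lower bounds

Fix a sufficiently small $\kappa=\kappa(d)>0$. Let $L$ be the largest odd integer at most $\min\{H/10,\delta^{-1/2}\}$. Let $n$ be the largest multiple of 100 at most $\kappa L/\sqrt\delta$. After fixing $\kappa$, take $H$ large and $\delta$ small, in terms of $d$ only. Then $L$ is large, and
$$n\ge100L,\qquad n\delta\le\kappa,\qquad n\ge c_d\min\{H/\sqrt\delta,1/\delta\}.$$

An *item* is a pair $(z,y)$ with position $z\in\{0,\dots,n\}$ and penalty $y\in[0,n^2/2]$. A *menu* is a set of items. Positions outside the grid are always omitted. Define
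$$R(z,y)=1-\tfrac12(1-z/n)^2-y/n^2,\qquad U_\theta(z,y)=-\tfrac12(z-\theta)^2-y.$$

A *gadget* is a decision process that ends in an item within $H/2$ steps, and in which every item $(z,0)$ can be obtained with certainty. The CMDP runs $d$ independent copies of a gadget in parallel. If copy $j$ ends in $(Z_j,Y_j)$, the remaining steps pay total normalized reward $\frac1{2d}\sum_jR(Z_j,Y_j)$ and costs $Z_j/(2n)$.

Up to a positive factor and a constant, the Lagrangian $r-\lambda\cdot c$ is $\sum_jU_{\theta_j}(Z_j,Y_j)$. We call $\theta_j=n(1-d\lambda_j)$ the *ideal point*.

We make three perturbations, each of which changes every return by at most $\delta/3$.

1. **Full support.** With probability $\delta/3$, the episode waits without payment and then enters a uniformly chosen state at the appropriate step. All probabilities below are conditioned on this not happening.
2. **Offset.** In Appendix D only, the state records a random $o\in(0,\delta]$, and $R$ is reduced by $oz/n^2$. It remains nonnegative on all items used. This subtracts $o$ from every ideal point. Elsewhere $o=0$.
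3. **Side payments.** At designated steps, each action carries an affine function $\alpha\theta+b$. We pay cost $\iota n(\alpha+C)$ and reward $\frac\iota d\big(b+C+(n-o)(\alpha+C)\big)$. The Lagrangian of this payment is $\frac\iota d\big(\alpha\theta+b+C(1+\theta)\big)$, whose last term is common to all actions. We take $C$ large enough to make payments nonnegative, and then $\iota>0$ small.

**Lemma 3.**

*(a) Each behavior policy has ideal points such that, in every copy and at every state, it uses only Lagrangian-optimal actions.*

*(b) Let $\zeta\in[0.4n,0.6n]^d$ be an integer vector. The threshold $\epsilon_j=\zeta_j/(2n)+\delta$ is feasible, and every policy that is $\delta$-accurate there satisfies*
$$D_j:=\mathbb E\big[\tfrac12(Z_j-\zeta_j)^2+Y_j\big]\le12d\delta n^2\le12d\kappa^2L^2,\qquad|\mathbb EZ_j-\zeta_j|\le1.\tag{2}$$

*Proof.* (a) By linear programming duality, a behavior policy maximizes the Lagrangian for some finite $\lambda\ge0$. Every state has positive probability, so the policy acts optimally at every state. The optimal Lagrangian value is a sum over copies.

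(b) Obtaining the items $(\zeta_j,0)$ is feasible. Put $e_j=(\mathbb EZ_j-\zeta_j)/n$ and $s_j=1-\zeta_j/n\in[0.4,0.6]$. Expanding $R$ gives
$$\mathbb ER(Z_j,Y_j)-R(\zeta_j,0)=s_je_j-D_j/n^2.\tag{3}$$
Allowing for the perturbations, accuracy implies $e_j\le6\delta$ and $\sum_j(s_je_j-D_j/n^2)\ge-6d\delta$. Hence $D_j\le12d\delta n^2$ and $e_j\ge-30d\delta$. Take $\kappa\le1/(30d)$. ∎

## Appendix C: Proof of Theorem 2

For $H$ bounded in terms of $d$, the theorem follows from Proposition 1. Otherwise we use the setting of Appendix B.

### C.1 The gadget

In each of the first $4L$ steps, the agent *reports* a number $a\in\{0,\dots,n\}$ and receives the side payment $a\theta-a^2/2$.

**Voting ($L$ steps).** Let $m$ be the median report. A fair coin then chooses a direction $\sigma=\pm1$. We describe $\sigma=+1$; the other case is its mirror image. With $b_k=k(k-1)/2$, define
$$M(k,l)=\{(m,b_k),(m+1,b_k)\}\cup\{(z,0):z\ge m+1+l\}.$$
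The first two items are the *home* items. Initially $k=l=0$. A report is *inward* if it is at most $m+1$, and *outward* if it is at least $m+3$.

**Descent ($2L$ steps).** An inward report sets $l=k+1$. An outward report increases $k$ by one, provided that $l=k+1$ and $m+k+2\le n$. Nothing else changes the menu. Each increase takes at least two steps, so $k\le L$.

**Closing ($L$ steps).** An inward report sets $l=\infty$.

The agent then selects an item from the menu.

### C.2 Behavior policies report truthfully

Call a report *truthful* if it is a nearest grid point to $\theta$. We first show that repeating a truthful report maximizes expected item utility from every state.

After voting, the best utility in the menu can never increase. A truthful report preserves it, for the following reasons.

- A truthful inward report implies $\theta-m-1\le1/2$, unless $m+1\ge n$, in which case the menu never changes. For $j\ge k$,
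$$U_\theta(m+1+j,0)-U_\theta(m+1,b_k)\le b_k-j(j-1)/2\le0.$$
So no deleted item is better than home.
- A truthful outward report implies $\theta-m-1\ge3/2$. Then
$$U_\theta(m+k+2,0)-U_\theta(m+1,b_k)\ge\tfrac32(k+1)-\tfrac12(k+1)^2+b_k=1.$$
The other home item is worse still, so penalizing home costs nothing.

The optimal expected utility given $m$ is therefore $\frac12\big(\max_zU_\theta(z,0)+U_\theta(m,0)\big)$. During voting, casting all remaining votes for a nearest grid point $a^*$ produces a median between $a^*$ and any other attainable median. This is optimal.

Truthful reports also maximize each side payment, and every other report strictly lowers it. By Lemma 3(a), behavior policies always report truthfully.

### C.3 Accurate weights are concentrated

Suppose $\pi_w$ is $\delta$-accurate at the threshold associated with $\zeta$. Implement it by drawing an independent index from $w$ at each step. Fix one copy and drop its subscript. Let $\Theta_t$ be the ideal point drawn at step $t$, clipped to $[0,n]$. The $\Theta_t$ are i.i.d., and each report is within $1/2$ of $\Theta_t$.

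Put $p=1/(4d)$. Let $\alpha$ be the smallest point with $\Pr(\Theta_t\le\alpha)\ge p$, and let $\alpha'$ be the largest point with $\Pr(\Theta_t\ge\alpha')\ge p$. Then $\Pr(\Theta_t\notin[\alpha,\alpha'])<2p$. Call a draw *low* if it is at most $\alpha$, and *high* if it is at least $\alpha'$.

Let $\bar m$ be the median of the voting draws, so $|m-\bar m|\le1/2$. Let $G$ be the event that $\bar m\in[\alpha,\alpha']$ and that the closing phase contains a low draw and a high draw. Hoeffding's inequality gives
$$\Pr(G^c)\le2e^{-L/8}+2(1-p)^L.$$
On $G$, low draws give inward reports if $\sigma=+1$, and high draws do so if $\sigma=-1$. Hence, on $G$,
$$Z\in\{m,m+\sigma\}\subset[\alpha-\tfrac32,\alpha'+\tfrac32],\qquad Y=b_k.\tag{4}$$

We claim that $\alpha'-\alpha<8$. Otherwise, one of $\alpha'-\bar m$ and $\bar m-\alpha$ is at least 4. With probability at least $1/2$, the coin points to such a side. Draws at or beyond that side's quantile then give outward reports.

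Split the descent into $L$ pairs of steps. With probability tending to one as $L\to\infty$, each of the patterns (low, high) and (high, low) occurs at least $p^2L/2$ times. By (2), we have $|Z-\zeta|\le n/10$ except with probability $2400d\delta$. Together with (4) and $k\le L\le n/100$, this last event ensures that the ends of the grid blocked no move.

All these events and $G$ hold simultaneously with probability at least $1/4$. Every (inward, outward) pair then increases $k$, so $Y\ge k^2/4\ge p^4L^2/16$. Thus $\mathbb EY\ge p^4L^2/64$, which contradicts (2) for small $\kappa$. The claim follows.

By (2) and Cauchy–Schwarz, for large $L$,
$$\big|\mathbb E[Z-\zeta\mid G]\big|\le\frac{1+\sqrt{2D\Pr(G^c)}}{\Pr(G)}\le2.$$
With (4) and the claim, every point of $[\alpha,\alpha']$ is within 12 of $\zeta$.

A union bound over the $d$ copies excludes weight less than $2pd=1/2$. So some behavior policy has all its clipped ideal points within 12 of the corresponding coordinates of $\zeta$. There are at least $(n/5)^d$ choices of $\zeta$, and each behavior policy accounts for at most $25^d$. Hence $N_\pi\ge(n/125)^d$. ∎

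## Appendix D: Proof of Theorem 3

Let $d=1$ and $I=[0.4n,0.6n]$, and put
$$\xi=\frac1{8n^2},\qquad\tau=\frac{\xi}{4n},\qquad J=\lceil n/\delta\rceil,\qquad\nu=\frac{\delta}{3J}.$$
The offset is uniform on $\{\delta/J,2\delta/J,\dots,\delta\}$. Ideal points below include the offset unless stated otherwise. Call $\theta$ *regular* if its distance from $\mathbb Z+\frac12$ exceeds $\nu$. For regular $\theta$, let $\bar\theta$ be the nearest integer, clipped to $I$.

### D.1 The gadget

**Entry.** The agent either continues or takes one of $A$ identical quitting actions. Quitting gives the item $(0,n^2/2)$, which has zero reward and cost. We choose $A$ last.

**Report.** The agent reports $a\in\{0,\dots,n\}$, with side payment $a\theta-a^2/2$.

**Option.** The agent chooses $(m,e)$, where $m$ is an integer, $e\in\{0,1\}$ and $m\pm15e\in I$. For regular $\theta$, define
$$\phi_{m,e}(\theta)=e\xi-\tfrac12\big(|m-15e-\bar\theta|+|m+15e-\bar\theta|\big).$$
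Extend it continuously, by linear interpolation across the remaining intervals. Let $\Psi(\theta)$ be a large multiple of $\sum_b|\theta-b|$, where $b$ runs over the finitely many breakpoints of these functions. Then every $\phi_{m,e}+\Psi$ is convex. At the next step, the agent selects one of the affine pieces of $\phi_{m,e}+\Psi$ as a side payment.

If $a\notin[0.45n,0.55n]$, the agent now selects any item $(z,0)$, and the gadget ends.

Otherwise, put $\sigma=+1$ if $a\ge m$ and $\sigma=-1$ if $a<m$. Let $m'=m+\sigma(1-e)$, and write $[j,y]$ for the item $(m'+\sigma j,y)$. If $e=0$, go directly to closing.

**Descent (only if $e=1$).** At each level $l=0,\dots,L-1$, put $s=2l+10$. The agent may advance to the next level or stop with one of the menus
$$X_l=\{[j,0]:j\ge l\}\cup\{[j,s]:j\le-l-1\},$$
$$X'_l=\{[j,0]:j\le-l\}\cup\{[j-2,\,2j-2+s]:j\ge l+1\}.$$
The menu $X'_l$ is offered only for $l\ge1$. Level $L$ is the closing step.

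**Closing.** Put $y^*=e(L^2/2-3L)$. The agent may choose the *center* menu $\{[0,y^*]\}$. For each grid position $j$ with $|j|\ge\max\{eL,1\}$, there is one further menu. It is $\{[j,0],[-j,0]\}$ if $j>0$ and both positions lie in the grid, and $\{[j,0]\}$ otherwise.

After choosing any menu, the agent selects an item from it. Every item $(z,0)$ remains obtainable after every report and option.

### D.2 The actor's scores

Suppose that $N\le n$ behavior policies serve all thresholds; if more are needed, we are done. Suppose also that some integer $\zeta\in[0.48n,0.52n]$ is more than 22 away from all their ideal points before the offset. Let $\pi_{w,\beta}$ be $\delta$-accurate at the associated threshold. We derive a contradiction.

Write $\beta=(\beta_0,\beta_1)$. At entry, quitting has logit zero and continuing has logit at most $\beta_0$. By (2), the probability of quitting is at most $24\delta<1/2$. Hence $\beta_0>\log A$.

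Let $\theta_*=n(1-\beta_1/\beta_0)-o$ be the actor's ideal point. After entry, the logit of an action is the $w$-average of the behavior policies' continuation payoffs, evaluated at $\theta_*$, up to a common constant and a positive multiple of $\beta_0$. We call this average the *score*. At the report and option steps we measure it in units of side payments, and at menu and item choices in units of $U$.

Choose $A$ so large that, except with probability $\delta$, all these choices have score within $\tau$ of the best. This is possible because the rest of the gadget is finite and does not depend on $A$.

Each behavior ideal point $\theta_i$ is irregular for at most one offset. All are therefore regular except with probability $N/J\le\delta$. Assume from now on that they are regular, that the actor does not quit, and that its choices are within $\tau$ of the best.

**The report.** After any report and option, behavior policy $i$ obtains the unique item $(z,0)$ nearest to $\theta_i$. After option $(m,e)$, it selects the tangent of $\phi_{m,e}+\Psi$ at $\theta_i$. Since $\phi_{m,e}$ is constant near $\theta_i$, this tangent is $\phi_{m,e}(\theta_i)$ plus the tangent of $\Psi$.

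In particular, its continuation payoff does not depend on the report. So reports have score $a\theta_*-a^2/2$, and $a$ is within 1 of $\theta_*$ clipped to $[0,n]$.

If $a\notin[0.45n,0.55n]$, then $|Z-a|\le2$, so $|Z-\zeta|\ge0.01n$. By (2), this has probability $O(\delta)$, and we exclude it too. The remaining event $\mathcal T$ has probability at least $1-C_0\delta$ for an absolute constant $C_0$. On $\mathcal T$, we have $|a-\theta_*|\le1$.

**The option.** Put $f(x)=\sum_iw_i|x-\bar\theta_i|$, and let $f^*$ be its minimum, which is attained at an integer of $I$. Option $(m,e)$ has score
$$e\xi-\tfrac12\big(f(m-15e)+f(m+15e)\big).\tag{5}$$
Define the relative ideal points $v_i=\sigma(\theta_i-m')$ and $T=\sigma(\theta_*-m')$. Up to a constant, item $[j,y]$ has utility $vj-j^2/2-y$ at relative ideal point $v$. On $\mathcal T$,
$$-2\le T\le0.15n+1,\qquad\text{and } T\ge-1\text{ if }e=1.$$

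The slope of $f$ on $(x,x+1)$ is $2w\{\bar\theta_i\le x\}-1$. We use this in each case.

- If $e=0$, then $f(m)\le f^*+\tau$, so $f(m+\sigma)-f(m)\ge-\tau$. Because $m+\sigma\in I$, this gives $w\{v_i<0\}\ge\frac12-2\xi$.
- If $e=1$, then $f(m\pm15)\le f^*+4\xi$. Comparing with $f(m\pm14)\ge f^*$ gives
$$w\{v_i<-14.5\}\ge\tfrac12-2\xi,\qquad w\{v_i>14.5\}\ge\tfrac12-2\xi.\tag{6}$$

### D.3 The actor completes the descent

Let $e=1$. Call the two groups in (6) *negative* and *positive*. Each has weight in $[0.4,0.6]$. The other policies have total weight at most $4\xi$, so they affect any score difference by at most $4\xi n^2=1/2$.

After advancing from level $l$, a policy in either group obtains its nearest item $[j,0]$ with $|j|\ge l+1$. All these items are obtainable, and each other obtainable item is worse than one of them:

- An item $[j,s]$ is worse than $[j,0]$.
- An item $[j-2,2j-2+s]$ has utility $vj-j^2/2-2v-s$, where $j\ge l+2$. It is worse than $[j,0]$ if $v>0$, and worse than $[-l-1,0]$ if $v<0$.
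- The center is worse than one of $[\pm L,0]$, since $|v|>3$.

In $X_l$ and $X'_l$, each group selects from its own side's part of the menu. This is immediate for the unpenalized part. For the penalized part, it follows from $14.5(2l+1)>l+\frac12+s$ in $X_l$, and from $14.5(2l-1)>l+\frac12+s$ in $X'_l$.

Now compare each menu with advancing. In $X_l$, a positive policy either keeps its item or moves from $l+1$ to $l$, and each negative policy incurs the penalty $s$. The change in score is at most
$$0.6(l+\tfrac32)-0.4s+\tfrac12<-1.$$
In $X'_l$, a negative policy either keeps its item or moves from $-l-1$ to $-l$, and each positive policy's item loses $2T+s$ in the actor's utility. Since $T+l\ge0$, the change in score is at most
$$0.6(T+l+\tfrac12)-0.4(2T+s)+\tfrac12<-1.$$
So on $\mathcal T$ the actor advances at every level.

### D.4 Closing

For either value of $e$, the center has score $-y^*$. The other menus have the following scores.

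- In a pair $\{[j,0],[-j,0]\}$, let $\omega\le\frac12+2\xi$ be the weight selecting $[j,0]$. The score is $Tj(2\omega-1)-j^2/2\le2j-j^2/2$.
- A singleton with $j<0$ has score at most $2|j|-j^2/2$.
- A singleton with $j>0$ occurs only for $j>0.4n$. Its score is $j(T-j/2)\le-0.016n^2<-y^*-1$.

If $e=1$, then $|j|\ge L$, and the center beats every other menu by at least 1. If $e=0$, it beats every menu with $|j|\ge5$ by at least 1. Hence, on $\mathcal T$,
$$e=0\ \Longrightarrow\ |Z-m|\le5,\qquad e=1\ \Longrightarrow\ Z=m,\ \ Y=L^2/2-3L.\tag{7}$$

### D.5 The contradiction

By the choice of $\zeta$, the function $f$ is affine on $[\zeta-20,\zeta+20]$. Its slope $\gamma$ there does not depend on the offset.

**Case $|\gamma|<2\tau$.** Convexity gives $f(\zeta)\le f^*+2\tau n=f^*+\xi/2$. By (5), option $(\zeta,1)$ beats every option with $e=0$ by more than $\tau$. So $e=1$ on $\mathcal T$, and (7) gives $\mathbb EY\ge L^2/8$. This contradicts (2) for small $\kappa$.

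**Case $\gamma\ge2\tau$.** By convexity, an option $(m,e)$ with $m-15e\ge\zeta-19$ scores at least $2\tau$ below $(m-1,e)$. So $m\le\zeta-20+15e$ on $\mathcal T$, and (7) gives $Z\le\zeta-5$. For small $\kappa$ and $\delta$,
$$\mathbb EZ-\zeta\le-5(1-C_0\delta)+C_0\delta n<-1,$$
which again contradicts (2). The case $\gamma\le-2\tau$ is symmetric.

Every integer in $[0.48n,0.52n]$ is therefore within 22 of a behavior ideal point. Hence $N_Q\ge0.04n/45$. ∎

## Appendix E: Proof of Proposition 1

For the upper bound, apply Lemmas 1 and 2, which concern only the set $K$, with $H$ replaced by 1. Each $V^{\pi_i}$ with $w_i(u)>0$ has gap at most $\delta$, and so does their average. The fixed-point argument of Appendix A.3 completes the proof.

For the lower bound, let $n=\lfloor(8d\delta)^{-1/2}\rfloor$. The first action selects $Z\in\{0,\dots,n\}^d$. Every step pays reward $\frac1d\sum_jR(Z_j,0)$ and costs $Z_j/n$. Each behavior policy selects only grid points nearest to its ideal point, so it uses at most $2^d$ first actions.

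Consider an integer target $\zeta\in[0.4n,0.6n]^d$. By (3), $\delta$-accuracy at $\epsilon=\zeta/n$ implies $\mathbb E|Z-\zeta|^2\le4d\delta n^2\le1/2$. The policy must therefore select $\zeta$ with probability at least $1/2$. There are at least $c_d\delta^{-d/2}$ targets, which proves the bounds on $N_{\rm ep}$ and $N_\pi$.

Finally, run a general learner on this instance, allowing it to choose thresholds adaptively. Suppose $2^dN$ is at most a quarter of the number of targets. Then some target $\zeta$ is used by no behavior policy with probability at least $3/4$.

Change the reward of $\zeta$ to zero. Every behavior policy that avoided $\zeta$ remains optimal and produces the same data, so we supply the same policies whenever they avoid $\zeta$. With probability at least $2/3-1/4>1/3$, the learner's policy for $\zeta/n$ still puts mass at least $1/2$ on $\zeta$. Its reward is then at most $1/2$, while the feasible action $\zeta-\mathbf 1$ earns more than $3/4$. The learner therefore fails on the modified instance. ∎
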